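# The Efficient Information of a Semiparametric Model Need Not Be Computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient information of a semiparametric model is the value of a least-squares problem, and sieve regressions approach it from above. We show that in general no algorithm can tell how close they have come. We study mixture models with a scalar observation, a scalar latent variable and a positive analytic kernel specified by finitely many rational numbers. At a reference point of these models, it is undecidable whether the parameter is unidentifiable or loses less than 1% of its information to the nuisance parameter. The fractions of information retained there are exactly the upper semicomputable numbers in $[0,1]$. In one fixed model, at every computable parameter value whose mixing distribution has full support, neither the information nor any influence function is computable, and no algorithm estimates the information at a computable rate. Undecidability and noncomputability also occur in Poisson count and current status Cox models, under specially constructed designs with at most two spells at risk. Finally, we give a partially linear model, with a bounded regression function but no bound on the nuisance function, in which an unbiased weighted mean has variance below $3/n$ while no algorithm converges uniformly at any computable rate.

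*Key words and phrases.* computability, Cox model, efficient information, halting problem, influence function, least squares, mixture model, Poisson mean model, semiparametric model, sieve

## 1. Introduction

For a regular parametric likelihood given by a formula, finding the Fisher information is a matter of differentiation and integration. In a semiparametric model there is a further step. The score for the parameter of interest $\theta$ must be projected onto the tangent space of an infinite-dimensional nuisance parameter, and the efficient information $I$ is the squared length of what remains (Bickel, Klaassen, Ritov and Wellner, 1993). These projections have mostly been worked out one model at a time, and many have no known closed form.

Several general substitutes have been proposed. Murphy and van der Vaart (1999) differentiate the profile likelihood numerically. Huang, Zhang and Hua (2008), whose paper is our starting point, regress the score for $\theta$ on a growing sieve of nuisance scores. They give conditions under which the mean squared residual is consistent for $I$, and they identify it with the outer-product observed information of the sieve maximum likelihood estimator.

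Later work has aimed at full automation. Frangakis, Qian, Wu and Díaz (2015) proposed a "Turing-computerization" of efficient estimation and treated nonparametric models. Carone, Luedtke and van der Laan (2019) asked whether the efficient influence function can be computed by machine in arbitrary models, and represented it, under regularity conditions, as an iterated limit. Luedtke (2024) obtains it by automatic differentiation for parameters built from suitable primitives.

A limit becomes a calculation only when one knows where to stop. For the least-squares method the question is concrete. The population residual variances $I_q$ decrease to $I$ as the sieve dimension $q$ grows. Can one determine from the likelihood how large $q$ must be? If not, can some other method find $I$?

In this article we show that both answers are negative in general. There are three main findings.

1. In a class of analytic mixture models given by finite formulas, the fraction of information retained at a reference point can be any limit in $[0,1]$ of a computable decreasing sequence. Thus approximation from above, which least squares supplies, is the only constraint on it. Positivity of the information is undecidable. In one fixed model the information is positive, but neither it nor any influence function is computable.
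2. Undecidability and noncomputability occur in versions of both examples of Huang, Zhang and Hua, the Poisson mean model and the Cox model, for certain designs in which subjects are at risk during at most two spells.
3. The obstruction can reach the estimation of $\theta$. In a partially linear model with no a priori bound on the nuisance function, $\theta$ is uniformly root-$n$ estimable, but no algorithm is uniformly consistent even at the rate $1/\log\log n$, however long it runs.

The models are constructed for the purpose. The results limit methods that claim general applicability, and they do not conflict with the consistency theorems above.

Noncomputable limits and projections are familiar in computable analysis (Specker, 1949; Pour-El and Richards, 1989; Avigad, Gerhardy and Towsner, 2010), and Ackerman, Freer and Roy (2019) constructed noncomputable conditional distributions. In such examples a program may be written directly into the definition of the object. Here the likelihood is a finite elementary formula. Its coefficients are exact rationals, which also distinguishes our results from barriers based on inexact input (Bastounis, Hansen and Vlačić, 2021; Lee, Boche and Kutyniok, 2023). Computability has been applied to superefficiency by Vovk (2009) and to sequential testing by Leshem (2026). Ritov and Bickel (1990) gave finite information bounds that no estimator attains, whereas in our third result a good estimator exists.

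The technique has several sources. Storing the counters of a machine in prime exponents is due to Minsky (1967) and Conway (1972); see also Kurtz and Simon (2007). Berg and Meinardus (1994) expressed the Collatz iteration through linear functional equations. Undecidable questions about finitely described operators appear in Grabowski (2015) and Cubitt, Perez-Garcia and Wolf (2015). Theorem 3.1 parallels the characterization of entropies by Hochman and Meyerovitch (2010). To our knowledge, the results for semiparametric information are new.

Section 2 connects least squares with computability. Section 3 states the results for mixture models, and Section 4 those for the Poisson, Cox and partially linear models. Section 5 discusses their scope. Proofs are in Appendix A. They rest on an encoding theorem proved in Appendix B.

## 2. Least Squares and Computability

Let $\theta$ be real, let $P$ be the true distribution, and let $\dot l_1$ be the score for $\theta$. Suppose $g_1,g_2,\ldots$ span a dense subspace of the nuisance tangent space $\dot{\mathcal P}_2\subset L_2(P)$. The efficient score $l^*$ is the residual of $\dot l_1$ after projection onto $\dot{\mathcal P}_2$, and $I=\|l^*\|_P^2$. For every $g\in\dot{\mathcal P}_2$,

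$$
\|\dot l_1-g\|_P^2=I+\|\dot l_1-g-l^*\|_P^2. \tag{2.1}
$$

The minimum $I_q$ of the left side over the span of $g_1,\ldots,g_q$ therefore decreases to $I$. An *influence function* is a mean-zero $\psi\in L_2(P)$ that is orthogonal to $\dot{\mathcal P}_2$ and satisfies $P(\psi\dot l_1)=1$.

A real number is *computable* if a program approximates it to any requested accuracy. It is *upper (lower) semicomputable* if it is the limit of a computable nonincreasing (nondecreasing) sequence of rationals. A function in $L_2[0,1]$ is *computable* if a program approximates it in norm, to any requested accuracy, by trigonometric polynomials with rational coefficients. Its norm, its Fourier coefficients and its projection onto a decidable set of Fourier coordinates are then computable.

An *algorithm* for a statistical problem is a Turing machine that is given $n$, may read binary digits of the $n$ observations and toss fair coins, and returns a finite answer. There is no time limit. Failure to halt counts as a wrong answer. A *computable rate* is a computable sequence of positive rationals $\delta_n\to0$. An algorithm with rational output $T_n$ *attains* this rate for a target $t$ under $P$ if

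$$
P(|T_n-t|\le\delta_n)\ge 2/3\quad\text{for all } n\ge n_0, \tag{2.2}
$$

for some $n_0$. It attains the rate *uniformly* over a class if one $n_0$ serves the whole class. An error of order $O_p(\delta_n)$ implies (2.2) for a slower computable rate, so our negative results also cover rates in that sense.

We call $P$ *computable* if one program computes the probability of any finite pattern of digits. The probability that an algorithm halts with its output in a given decidable set is then lower semicomputable, since one can run it on longer and longer patterns.

**PROPOSITION 2.1.** *Suppose that one program computes all inner products among $\dot l_1,g_1,g_2,\ldots$.*

*(i) $I$ is upper semicomputable.*

*(ii) If $I$ is computable, then for each rational $\epsilon>0$ one can compute a rational linear combination $g$ of the $g_i$ with $\|\dot l_1-g-l^*\|_P<\epsilon$.*

*(iii) Suppose $P$ is computable and an algorithm returns rational intervals that cover $I$ with probability at least $2/3$ for all large $n$. If, for every $\epsilon>0$, the probability of returning an interval longer than $\epsilon$ tends to zero, then $I$ is computable. In particular, $I$ is computable if an algorithm estimates it at a computable rate under $P$.*

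The proof is in Appendix A.

We use three classical facts (Soare, 1987), writing c.e. for computably enumerable.

- The halting set $K\subset\{1,2,\ldots\}$ is c.e. but not decidable.
- There are disjoint c.e. sets $K_{1},K_{-1}\subset\{1,2,\ldots\}$ that no decidable set separates.
- The set of programs that enumerate an infinite set is $\Pi_2$-complete, and hence is not $\Sigma_2$.

Here $\Pi_2$ and $\Sigma_2$ sets are those defined from a decidable relation by the quantifiers $\forall\exists$ and $\exists\forall$, respectively.

## 3. Information in a Class of Mixture Models

Identify functions on $[0,1)$ with their periodic extensions, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure. For a positive integer $m$, define the mutually adjoint operators

$$
D_m\phi(x)=\phi(mx),\qquad D_m^*\phi(x)=\frac1m\sum_{i=0}^{m-1}\phi\Big(\frac{x+i}{m}\Big).
$$

The first multiplies the frequency of a sine or cosine by $m$. The second divides the frequency by $m$ when that gives an integer, and gives zero otherwise.

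A *filter* $A$ is a rational linear combination of finite products of these operators. Written out, it has the form

$$
A\phi(x)=\sum_{j=1}^{J}w_j\,\phi(a_jx+b_j), \tag{3.1}
$$

with $w_j,a_j,b_j$ rational and $a_j>0$. We call it *admissible* if $\sum w_j=0$ and $\sum|w_j|\le1/12$. Then $A1=A^*1=0$.

Let $C(t)=3/(5-4\cos2\pi t)$ be the wrapped Cauchy density with Fourier coefficients $2^{-|m|}$, and let $s(x)=\cos 2\pi x$. An admissible filter defines the kernel

$$
p_\theta(x\mid z)=1+\theta s(x)+\sum_{j=1}^J w_j\,C(a_jx+b_j-z),\qquad |\theta|<1/4. \tag{3.2}
$$

This is a probability density in $x\in[0,1)$. It is real analytic in $(\theta,x,z)$ and lies between $1/2$ and $3/2$. We observe a sample from $p_{\theta,G}(x)=\int p_\theta(x\mid z)\,dG(z)$, where $G$ is an unknown distribution on the circle. We do not require $G$ to be identifiable.

**PROPOSITION 3.1.** *If $G$ has full support, then every influence function at $(\theta,G)$ belongs to $\ker A^*$, and*

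$$
I(\theta,G)=\inf_\phi\int_0^1\frac{(s-A\phi)^2}{p_{\theta,G}}\,dx, \tag{3.3}
$$

*where $\phi$ ranges over trigonometric polynomials.*

Our *reference point* is $\theta=0$ with $G$ uniform. There the observations are uniform, and the information would be $1/2$ if $G$ were known. The fraction retained when $G$ is unknown is

$$
\rho(A)=2\inf_\phi\|s-A\phi\|^2=2\|\Pi s\|^2,
$$

where $\Pi$ is the orthogonal projection onto $\ker A^*$. The first theorem determines all of its possible values.

**THEOREM 3.1.** *A number in $[0,1]$ equals $\rho(A)$ for some admissible filter $A$ if and only if it is upper semicomputable.*

The next theorem shows that even the crudest approximation is impossible across the class.

**THEOREM 3.2.** *(i) From any Turing machine $M$ one can compute an admissible filter $A$ with the following properties. If $M$ halts on the empty input, then $\rho(A)=0$ and $\theta$ is not identifiable at the reference point. Otherwise $\rho(A)>0.99$, and $\theta$ has an unbiased estimator with variance at most $4/n$ under every $(\theta,G)$.*

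*(ii) The set of admissible filters with $\rho(A)=0$ is $\Pi_2$-complete. No algorithm, given $A$ and a sample from the reference point, determines whether $\rho(A)=0$ with probability tending to one for every admissible $A$.*

For example, let $M$ search for a contradiction in the axioms ZFC of set theory. If ZFC is consistent, the resulting model has $\rho>0.99$. By Gödel's second incompleteness theorem, ZFC then cannot prove that $\theta$ is identifiable.

The difficulty persists when the model is fixed. Call $(\theta,G)$ *computable* if $\theta$ is computable and one program computes the Fourier coefficients of $G$.

**THEOREM 3.3.** *There is an admissible filter $A_0$ such that the following hold at every computable $(\theta,G)$ for which $G$ has full support.*

*(i) $I(\theta,G)>0.3$, and $I(\theta,G)$ is not computable.*

*(ii) No influence function for $\theta$, efficient or otherwise, is computable in $L_2[0,1]$.*

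*(iii) No algorithm estimates $I(\theta,G)$ at a computable rate. No algorithm gives shrinking confidence intervals for it in the sense of Proposition 2.1(iii).*

At the reference point the value can be displayed. With $\gamma=399/400$,

$$
\rho(A_0)=\gamma^4\Big/\Big(1+\gamma\sum_{j\in K}400^{-j}\Big). \tag{3.4}
$$

The efficiency bound of this one model therefore determines the whole halting set.

Part (iii) does not reflect a shortage of data. Let $\hat p$ be a histogram with about $n^{1/3}$ bins, truncated to $[1/2,3/2]$. Replacing $p_{\theta,G}$ by $\hat p$ changes (3.3) by at most $2\|\hat p-p_{\theta,G}\|_\infty=o_p(n^{-1/4})$. So an estimator with a polynomial rate exists, although no algorithm evaluates it. Restricting $\phi$ to degree $q_n\to\infty$ gives a consistent least-squares estimator. For a computable choice of $q_n$ it can be evaluated, and by (iii) it has no computable rate.

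## 4. Examples

### 4.1. Poisson and Cox Models with Two Spells at Risk

A subject has a treatment indicator $Z\in\{0,1\}$ and is at risk during

$$
S=(0,t_1]\cup(t_2,t_3],\qquad 0\le t_1\le t_2\le t_3.
$$

The baseline function $\Lambda$ has a positive continuous derivative and $\Lambda(0)=0$. Write $\Lambda(S)=\Lambda(t_1)-\Lambda(t_2)+\Lambda(t_3)$.

In the Poisson model we observe $(Z,S)$ and the total count of events, which has mean $e^{\theta Z}\Lambda(S)$. In the Cox model the hazard is $1_S(t)e^{\theta Z}\Lambda'(t)$, and we observe $(Z,S)$ and whether failure has occurred by time $t_3$.

A *schedule* fixes $Z$ and specifies $t_1,t_2,t_3$ as rational affine functions of a variable $x$, which is uniform on an interval with rational endpoints. We require the total time at risk $|S|$ to be at least one. A *rational design* is a finite mixture of schedules with rational probabilities. An observation is coded by its schedule, its value of $x$ and its response.

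At $\theta=0$ and $\Lambda(t)=t$, the efficient information is

$$
I=\inf_H E\big[\omega(|S|)\{Z|S|-H(S)\}^2\big]. \tag{4.1}
$$

Here $H$ is continuously differentiable with $H(0)=0$. The weight $\omega(u)$ is the information in the response about the cumulative intensity $u$. It equals $1/u$ in the Poisson model and $1/(e^u-1)$ in the Cox model.

**THEOREM 4.1.** *In each of the two models, at $\theta=0$ and $\Lambda(t)=t$:*

*(i) The set of rational designs with $I=0$ is $\Pi_2$-complete, and hence undecidable.*

*(ii) There is a rational design for which $I$ is positive and not computable. No algorithm estimates this $I$ at a computable rate.*

### 4.2. A Partially Linear Model

Let $X$ be uniform on $[0,1)$, let $Y\in\{-1,1\}$, and suppose that

$$
E(Y\mid X)=f(X)=\theta\cos2\pi X+\sum_j w_j\,\phi(a_jX+b_j). \tag{4.2}
$$

The filter $A$ is known and $\phi$ is an unknown continuous periodic function. Let $\mathcal F$ be the set of such $f$ with $\|f\|_\infty\le1/2$, and let $\bar{\mathcal F}$ be its closure in the supremum norm. No bound is placed on $\phi$ itself.

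The efficient information at $f=0$ is $I=\rho(A)/2$. If it is positive, put $\psi=\Pi s/I$. Then $\theta=\langle\psi,f\rangle$ on $\mathcal F$, and this formula extends $\theta$ continuously to $\bar{\mathcal F}$.

**THEOREM 4.2.** *Let $A=A_0$.*

*(i) The estimator $n^{-1}\sum_i\psi(X_i)Y_i$ is unbiased for $\theta$ on $\bar{\mathcal F}$, with variance at most $1/(nI)<3/n$.*

*(ii) No algorithm attains a computable rate for $\theta$ uniformly over $\mathcal F$.*

*(iii) There is a dense $G_\delta$ subset of $\bar{\mathcal F}$ at each point of which no algorithm attains any computable rate for $\theta$.*

*There is also an admissible filter $A_1$ for which (i) and the following hold.*

*(iv) For any positive integer $r$, no algorithm that halts with probability one attains a computable rate for $\theta$ uniformly over those $f\in\mathcal F$ whose first $r$ derivatives exist and are bounded by one.*

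## 5. Conclusion and Discussion

The least-squares method approaches the efficient information from above. Theorems 3.1–3.3 show that no general method can add an error bound to this convergence, even for positive analytic likelihoods of one variable. They also give a precise sense in which an information bound can lack an explicit expression. No formula that can be evaluated to a prescribed accuracy equals (3.4). Nor can stability of $I_q$ over a range of sieve sizes certify convergence; see the remark at the end of Appendix B.

Additional structure can remove the obstruction. Suppose the nuisance score operator $\dot l_2$ is bounded on a Hilbert space and satisfies $\|\dot l_2h\|_P\ge c\|h\|$. If $l_q$ is the sieve residual, then $l_q-l^*=\dot l_2h$ for some $h$, and $\|\dot l_2h\|_P^2=\langle\dot l_2^*l_q,h\rangle$. Hence

$$
0\le I_q-I\le c^{-2}\|\dot l_2^*l_q\|^2\to0.
$$

This gives a stopping rule when $c$ is known and the adjoint can be evaluated. We make no claim of noncomputability for the examination schemes of Huang, Zhang and Hua. The designs in Theorem 4.1 have gaps in exposure and are concentrated on line segments.

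In Theorem 4.2 it is essential that $\phi$ has no a priori bound. Consider the ridge residual $\psi_n=\lambda(\lambda+AA^*)^{-1}s$ with $\lambda=n^{-2}$, which can be computed to any accuracy. By the spectral theorem, $\psi_n\to\Pi s$ and $\|A^*\psi_n\|\le1/n$. If $I>0$, then on any class with $\|\phi\|$ bounded, the estimator $n^{-1}\sum_i\psi_n(X_i)Y_i/\langle\psi_n,s\rangle$ has bias $O(1/n)$ and variance at most $\{1+o(1)\}/(nI)$. On such classes an algorithm can achieve a bound whose value no algorithm can find.

The proof of Theorem 4.1 uses three time points to add two functions. We do not know whether undecidability persists for a single spell with delayed entry, where only two time points are available.

## 6. Appendix A

We use Theorem 7.1 and its notation throughout. Appendix B is independent of this appendix and may be read first.

**Proof of Proposition 2.1.** The number $I$ is the infimum of the computable numbers $\|\dot l_1-g\|_P^2$ over rational combinations $g$. This gives (i). For (ii), search for a $g$ with $\|\dot l_1-g\|_P^2-I<\epsilon^2$ and apply (2.1).

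For (iii), suppose coverage holds for $n\ge n_0$. Given a rational $\epsilon>0$, search for $n\ge n_0$ and a rational interval $B$ of length $\epsilon$ such that the returned interval lies in $B$ with probability greater than $1/3$. When this inequality holds, it can be verified in finite time.

The search ends. Indeed, for large $n$ the returned interval covers $I$ and has length at most $\epsilon/4$ with probability greater than $1/2$. Any $B$ that is found contains $I$, because an event of probability greater than $1/3$ must meet the coverage event. ∎

**Proof of Proposition 3.1.** Write $p=p_{\theta,G}$ and $C_z=C(\cdot-z)$. The score for $\theta$ is $s/p$. The nuisance tangent space is the closure of the scores

$$
p^{-1}\int (AC_z)\,h(z)\,dG(z),\qquad h\text{ bounded},\quad \int h\,dG=0.
$$

A function $\psi$ is orthogonal to all of them in $L_2(p)$ if and only if $z\mapsto\langle A^*\psi,C_z\rangle$ is constant $G$-almost everywhere. By continuity and full support, it is then constant everywhere. No Fourier coefficient of $C$ vanishes, and $\langle A^*\psi,1\rangle=0$. So the condition is equivalent to $A^*\psi=0$. The tangent space is therefore the closure of $\{A\phi/p\}$, and both assertions follow. ∎

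**Proof of Theorem 3.1.** Necessity is Proposition 2.1(i). The value $1$ is obtained from $A=0$. The value $0$ is obtained from Theorem 7.1 with $R=\{(0,0,-1)\}$.

Let $\rho\in(0,1)$ be upper semicomputable. Choose $\mu$ with $\gamma^4>\rho$. Then $\beta=(\gamma^4/\rho-1)/\gamma$ is positive and lower semicomputable. Take computable nonnegative rationals $\beta_j\uparrow\beta$, $j\ge1$, and round $\beta_j$ down to a multiple $b_j$ of $\mu^{2j}$. The grids are nested, so $b_j\uparrow\beta$.

Put $b_0=0$. At stage $j$, enumerate $(b_j-b_{j-1})\mu^{-2j}$ triples $(k,j,1)$ into $R$, each with a new $k\ge1$. Then $\sum_R\mu^{2j}=\beta$, and (7.2) gives $\rho(A)=\rho$. ∎

From now on take $\mu=1/20$, so that $\gamma=399/400$ and $\gamma^4>0.99$.

**Proof of Theorem 3.2.** (i) Run $M$, and enumerate $(0,0,-1)$ into $R$ if it halts.

If $M$ halts, Theorem 7.1(c) gives $s=A\phi$ for a trigonometric polynomial $\phi$, which we may take to have mean zero. Then $\phi=C*h$ for a mean-zero trigonometric polynomial $h$. For small $\theta$, the mixing density $1-\theta h$ gives $p_{\theta,G}\equiv1$. Thus $\rho(A)=0$ and $\theta$ is not identifiable.

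If $M$ does not halt, then $R$ is empty and $\rho(A)=\gamma^4$. Put $\psi=\Pi s/\|\Pi s\|^2$. Since $1\in\ker A^*$, we have $\langle\Pi s,1\rangle=\langle s,1\rangle=0$. Hence $\int\psi\,p_{\theta,G}=\theta$ and $\int\psi^2p_{\theta,G}\le3/\rho(A)<4$. The sample mean of $\psi$ is the required estimator.

(ii) We have $\rho(A)=0$ if and only if for every $m$ there is a rational trigonometric polynomial $\phi$ with $\|s-A\phi\|^2<1/m$. This is a $\Pi_2$ condition. Given a program enumerating a set $W\subset\mathbb N$, take $R=\{(k+1,0,1):k\in W\}$. By (7.2),

$$
\rho(A)=\gamma^4/(1+\gamma|W|),
$$

which vanishes exactly when $W$ is infinite. This proves completeness.

Suppose a consistent decision algorithm existed. Then $\rho(A)=0$ would hold if and only if, for some $n_0$ and all $n\ge n_0$, the probability of answering "positive" is at most $1/2$. That probability is lower semicomputable, uniformly in $A$ and $n$. So the condition would be $\Sigma_2$, which is impossible. ∎

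Let $j_1,j_2,\ldots$ be a computable enumeration of $K$ without repetition. Define $A_0$ by applying Theorem 7.1 to

$$
R_0=\{(k,j_k,1):k\ge1\}.
$$

Put $\beta_0=\sum_{j\in K}\mu^{2j}\le1/399$. Formula (7.2) gives (3.4) and $\rho(A_0)>0.98$.

The number $\beta_0$ is not computable. Otherwise one could enumerate $K$ until the partial sum was verified to exceed $\beta_0-\mu^{2j}$, and so decide whether $j\in K$. This is Specker's argument.

**LEMMA 6.1.** *If $\psi\in\ker A_0^*$ is computable, then $\langle\psi,f_1\rangle=0$ for every system $(f_n)$ of Theorem 7.1.*

*Proof.* The projection of $\psi$ onto $V_f$ is computable and belongs to $\ker A_0^*$. By (7.1), its squared norm is $\gamma^{-4}u_0^2(1+\gamma\beta_0)$, where $u_0=\langle\psi,f_1\rangle$ is computable. If $u_0\ne0$, this makes $\beta_0$ computable. ∎

**Proof of Theorem 3.3.** An influence function satisfies $A_0^*\psi=0$ and $\langle\psi,s\rangle=1$. So Lemma 6.1 gives (ii).

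Since $p_{\theta,G}\le3/2$, (3.3) gives $I\ge\rho(A_0)/3>0.3$. The Fourier series of $\int C_z\,dG(z)$ converges geometrically, so $p=p_{\theta,G}$ can be computed to any uniform accuracy. Proposition 2.1 thus applies with $g_i=A_0\phi_i/p$, where $\phi_i$ runs through the sines and cosines.

If $I$ were computable, part (ii) of that proposition would make $l^*/I$ a computable influence function. This contradiction proves (i). Assertion (iii) follows from Proposition 2.1(iii). ∎

**Proof of Theorem 4.1.** Let $A$ and $L$ come from Theorem 7.1. Let $E=\prod_{p\mid L}(\mathrm{Id}-D_pD_p^*)$, with the product taken over primes. This filter is the orthogonal projection onto the frequencies coprime to $L$. We build a design whose residuals express the equation $A\phi=E\chi$.

Call $H_i(x)=H(2i+x)$, $0\le x<1$, the $i$th *register*. Put $\chi=H_1$, $\phi=H_2$ and $v(x)=2+x$. Let $\{\cdot\}$ denote the fractional part, and let $x$ be uniform on $[0,1)$. We use three kinds of component, with $i<j<l$ and $a>0$.

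| Component | $Z$ | $(t_1,t_2,t_3)$ | Residual in (4.1) |
|---|---|---|---|
| treated | 1 | $(0,\ 0,\ 2+x)$ | $v(x)-\chi(x)$ |
| copy | 0 | $(0,\ 2i+\{ax+b\},\ 2j+x)$ | $H_i(\{ax+b\})-H_j(x)$ |
| sum | 0 | $(2i+x,\ 2j+x,\ 2l+x)$ | $H_j(x)-H_i(x)-H_l(x)$ |

For rational $a$ and $b$, each component is a finite rational mixture of schedules with $|S|\ge1$.

Choose a positive integer $m$ that clears the denominators of the weights of $A$ and $E$. Then $m(A\phi-E\chi)$ is a difference of two nonempty sums, whose terms have the form $\phi(\{ax+b\})$ or $\chi(\{ax+b\})$.

Copy each term into a new register. To add two registers, copy them into the first and third of three new registers and use a sum component, which defines the middle one. When both totals have been formed, compare them by a final copy component with $a=1$ and $b=0$. The design gives equal probability to all these components and the treated one.

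Now (4.1) becomes $I=\inf\sum_g\int_0^1\omega_gd_g^2$, where $d_g$ is the residual of component $g$. The weights $\omega_g$ are explicit piecewise continuous functions, bounded above and away from zero. The residuals depend continuously on the registers in $L_2$, and the registers occupy separated intervals. So the infimum may be taken over arbitrary registers in $L_2[0,1]$.

Induction along the construction gives two facts.

(P1) Any $\chi$ and $\phi$ can be completed to a set of registers for which all defining residuals vanish. The final residual is then $\pm m(A\phi-E\chi)$, with a fixed sign.

(P2) For all registers, $\|A\phi-E\chi\|$ is at most a constant times the sum of the norms of the residuals with $Z=0$.

Consequently $I=0$ if and only if $Ev$ is in the closure of the range of $A$, that is, $\Pi Ev=0$. The Fourier series of $v$ gives

$$
Ev=-\sum_{\gcd(\nu,L)=1}\frac{\sin2\pi\nu x}{\pi\nu}.
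$$

Each term is a multiple of the element $f_1$ of a different system. By the observation following Theorem 7.1, $\|\Pi Ev\|^2=\rho(A)\|Ev\|^2$. Thus $I=0$ if and only if $\rho(A)=0$.

The filters in the proof of Theorem 3.2(ii) now give $\Pi_2$-hardness. Membership in $\Pi_2$ follows by restricting $H$ in (4.1) to rational polynomials. This proves (i).

For (ii), take $A=A_0$, so that $I>0$. Let $(d_g^*)$ be the limit of minimizing residuals in $\bigoplus_gL_2(\omega_g)$. Let $\psi_0$ and $\psi_1$ be the functions $\omega_gd_g^*$ for the treated and the final component, respectively. The normal equations, applied to the registers in (P1), give

$$
\langle\psi_0,\chi\rangle\pm m\langle\psi_1,A_0\phi-E\chi\rangle=0\quad\text{for all }\chi,\phi.
$$

Hence $A_0^*\psi_1=0$ and $\psi_0=\pm mE\psi_1$. Moreover,

$$
0<I=\langle\psi_0,v\rangle=\pm m\langle\psi_1,Ev\rangle.
$$

So $\langle\psi_1,f_1\rangle\ne0$ for some system, and Lemma 6.1 shows that $\psi_1$ is not computable.

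If $I$ were computable, Proposition 2.1(ii) would give explicit piecewise polynomial approximations to each $d_g^*$, with any prescribed $L_2$ error. Then $\psi_1$ would be computable. So $I$ is not computable, and Proposition 2.1(iii) completes the proof. ∎

**Proof of Theorem 4.2.** We have $E\{\psi(X)Y\}=\langle\psi,f\rangle=\theta$ and $E\{\psi(X)Y\}^2=\|\psi\|^2=2/\rho(A_0)<3$. This proves (i).

Fix an algorithm, a computable rate and an integer $n_0$. Let $B$ be the set of $f\in\bar{\mathcal F}$ for which (2.2) holds with target $\theta(f)$ and this $n_0$. The set $B$ is closed, because $\theta(f)$ is continuous and the law of each finite sample is continuous in total variation. We claim that $B$ has empty interior in $\bar{\mathcal F}$.

Suppose otherwise. The interior then contains a function $f^0=\theta_0s+A_0\phi_0$ with $\theta_0$ rational, $\phi_0$ a rational trigonometric polynomial, and $\|f^0\|_\infty<1/2$. By Theorem 7.1(c), for a sufficiently small rational $c>0$, all the functions

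$$
f^k=f^0+c\cos(2\pi3^kx),\qquad k\ge1,
$$

belong to $\mathcal F\cap B$, and $\theta(f^k)=\theta_0+c\mu^{j_k}$. We use these finitely many constants to decide $K$.

Given $j$, find $n\ge n_0$ with $2\delta_n<c\mu^j$. Run the algorithm on finite digit patterns until an event $\Omega$ is found such that:

- it depends only on the responses, finitely many coin tosses and the first $m$ digits of each $X_i$, for a known $m$;
- on it the algorithm halts with $|T_n-\theta_0|\le\delta_n$;
- its probability under $f^0$ exceeds $0.6$.

The search ends because $f^0\in B$ and its law is computable.

The integral of $\cos(2\pi3^kx)$ over any interval is at most $3^{-k}/\pi$ in absolute value. Hence the laws, under $f^0$ and $f^k$, of $Y$ and the first $m$ digits of $X$ differ by at most $2^m3^{-k}$ in total variation.

If $3^k\ge10n2^m$, then $\Omega$ has probability greater than $1/2$ under $f^k$. It therefore meets the event $|T_n-\theta(f^k)|\le\delta_n$. This forces $c\mu^{j_k}\le2\delta_n<c\mu^j$, so $j_k\ne j$. Thus $j\in K$ if and only if $j=j_k$ for one of the finitely many $k$ with $3^k<10n2^m$. This decides $K$, and the contradiction proves the claim.

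A uniform rate on $\mathcal F$ would give $B=\bar{\mathcal F}$, so (ii) follows. There are only countably many algorithms, computable rates and integers $n_0$. Baire's theorem then gives (iii).

For (iv) we use inseparable sets, a device familiar from the effective Hahn–Banach problem (Metakides, Nerode and Shore, 1985). Let $A_1$ come from

$$
R_1=\{(k,k,\sigma):\sigma=\pm1,\ k\in K_\sigma\}.
$$

Again $\beta\le1/399$, so (i) holds.

Put $c_k=(7\cdot3^k)^{-r}/2$ and $f^k=c_k\cos(2\pi3^kx)$. If $k\in K_\sigma$, then $f^k$ is in the stated smoothness class and $\theta(f^k)=\sigma c_k\mu^k$. Suppose an algorithm as in (iv) exists. Given $k$, choose $n\ge n_0$ with $\delta_n<c_k\mu^k$.

Whether or not $f^k$ belongs to the model, its law is absolutely continuous with respect to the law for $f=0$. So the algorithm halts almost surely under $f^k$. The probability of $T_n>0$ and that of its complement are both lower semicomputable, and hence both are computable, uniformly in $k$.

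The former is at least $2/3$ for $k\in K_1$ and at most $1/3$ for $k\in K_{-1}$. Computing it to within $1/10$ and comparing with $1/2$ separates the two sets, a contradiction. ∎

## 7. Appendix B: A General Encoding Theorem

We show that a single filter can impose an enumerated list of linear relations, with exact control of norms. Let $\mathbb N=\{0,1,\ldots\}$. Let $\mu$ be the reciprocal of an integer greater than one, and put $\gamma=1-\mu^2$. For a c.e. set $R\subset\mathbb N\times\mathbb N\times\{-1,1\}$, define

$$
\mathcal U_R=\{u\in\ell_2(\mathbb N):u_k=\sigma\mu^ju_0\text{ for all }(k,j,\sigma)\in R\}.
$$

Given an integer $L$ and a set $\mathcal J$ of positive integers, a *system* is a family $(f_n)_{n\in\mathcal J}$ of one of the forms

$$
f_n(x)=\sqrt2\cos(2\pi\nu nx)\qquad\text{or}\qquad f_n(x)=\sqrt2\sin(2\pi\nu nx),
$$

where $\nu$ is a fixed positive integer coprime to $L$. Write $V_f$ for its closed span.

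**THEOREM 7.1.** *From $\mu$ and a program enumerating $R$, one can compute an admissible filter $A$, an integer $L>1$, and a decidable set $\mathcal J$ containing $1,3,3^2,\ldots$, such that the following hold.*

*(a) Distinct systems are orthogonal. For each system, orthogonal projection onto $V_f$ maps $\ker A^*$ into itself.*

*(b) For each system, the map $\psi\mapsto u$, $u_k=\langle\psi,f_{3^k}\rangle$, is a bijection from $V_f\cap\ker A^*$ onto $\mathcal U_R$, and*

$$
\|\psi\|^2=\gamma^{-4}\Big(u_0^2+\gamma\sum_{k\ge1}u_k^2\Big). \tag{7.1}
$$

*(c) If $(k,j,\sigma)\in R$, then $\cos(2\pi3^kx)-\sigma\mu^j\cos2\pi x=A\phi(x)$ for some trigonometric polynomial $\phi$.*

We record a consequence before giving the proof. By (a), $\Pi f_1\in V_f$. Its squared norm is the supremum of $u_0^2$ over the unit ball of $V_f\cap\ker A^*$. By (b), this is the same for every system, and so equals $\rho(A)$.

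Suppose $R$ has no triple with $k=0$ and at most one triple for each $k\ge1$. Setting the unconstrained coordinates of $u$ to zero gives

$$
\rho(A)=\frac{\gamma^4}{1+\gamma\beta},\qquad \beta=\sum_{(k,j,\sigma)\in R}\mu^{2j}. \tag{7.2}
$$

If $\beta=\infty$, square summability forces $u_0=0$, and $\rho(A)=0$.

*Proof of Theorem 7.1.*

**Step 1: a machine.** A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. A nonhalting state carries one of two instructions. The first increments a specified counter and moves to a specified state. The second tests a counter: it moves to one state if the counter is zero, and otherwise decrements it and moves to another. Every c.e. set of tuples is the set of halting inputs of such a machine, which can be constructed from an enumerating program (Minsky, 1967).

For each $\sigma$, construct a machine with initial state $\eta_\sigma$ that, on input $(k,a,b)$ with all other counters zero, halts exactly when

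$$
a=k+1\quad\text{and}\quad(k,b,\sigma)\in R. \tag{7.3}
$$

Give the two machines disjoint states, numbered $2,\ldots,Q-1$, and common counters.

Let each machine begin by moving every input, one unit at a time, into two new counters. One copy is used for the computation and the other is never touched again. At every stage the input can be recovered from the configuration, since the state records any unit in transit. Runs from different initial configurations therefore never meet. Add a clock counter, initially zero, that increases at every step. Then no run repeats a configuration.

Write a configuration as $c=(\eta,k,a,b,w)\in\mathbb N^d$, where $\eta$ is the state and $w$ lists the remaining counters, including the clock. Write $c'\to c$ for one step. Each configuration has finitely many immediate predecessors.

**Step 2: linear equations.** Consider real arrays $\psi(c)$ indexed by the $c\in\mathbb N^d$ with $c_1<Q$. The values $0$ and $1$ of the first coordinate are not machine states. We use them for two auxiliary arrays,

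$$
y(k,a,b)=\psi(0,k,a,b,0),\qquad y'(k,a,b)=\psi(1,k,a,b,0).
$$

Impose the following equations.

(E1) $\psi(\eta,k,a,b,w)=0$ if $\eta\in\{0,1\}$ and $w\ne0$.

(E2) $y(k,a+1,b)=\mu^2y(k,a,b)$ and $y(k,a,b+1)=\mu y(k,a,b)$.

(E3) $y'(0,0,0)=\mu y(0,0,0)$; $\ y'(k+1,a,b)=y'(k,a+1,b)=\mu y'(k,a,b)$; and $y'(k,a,b+1)=\mu^2y'(k,a,b)$.

(E4) $\psi(\eta_\sigma,k,a,b,0)=\mu(y-\sigma y')(k,a,b)$, and $\psi$ vanishes at every other machine configuration with clock zero.

(E5) $\psi(c)=\mu\sum_{c'\to c}\psi(c')$ at every machine configuration with positive clock.

(E6) $\psi(c)=0$ at every halting configuration.

Put $u_k=y(k,0,0)$. Equations (E2) and (E3) are equivalent to

$$
y(k,a,b)=\mu^{2a+b}u_k,\qquad y'(k,a,b)=\mu^{1+k+a+2b}u_0.
$$

By induction on the clock, (E4) and (E5) determine $\psi$ on all machine configurations. After $t$ steps of the run from $(\eta_\sigma,k,a,b,0)$, its value is $\mu^{t+1}(y-\sigma y')(k,a,b)$. Off these runs its value is zero.

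Thus (E6) requires $y=\sigma y'$ at exactly the inputs satisfying (7.3). At $(k,a,b)=(k,k+1,j)$ this reads $u_k=\sigma\mu^ju_0$. Solutions of (E1)–(E6) therefore correspond bijectively to real sequences satisfying the relations in $R$. No summability has been used so far.

**Step 3: the norm.** For a solution, an infinite run contributes $\mu^2(y-\sigma y')^2/\gamma$ to $\sum_c\psi(c)^2$. The same formula holds for a halting run, because there $y-\sigma y'=0$. Summing over both signs cancels the cross terms, so

$$
\sum_c\psi(c)^2=\Big(1+\frac{2\mu^2}{\gamma}\Big)(\|y\|^2+\|y'\|^2)=\frac{1+\mu^2}{\gamma}(\|y\|^2+\|y'\|^2).
$$

Summing the geometric series gives

$$
\|y\|^2=\frac{\sum_{k\ge0}u_k^2}{(1+\mu^2)\gamma^2},\qquad \|y'\|^2=\frac{\mu^2u_0^2}{(1+\mu^2)\gamma^3}.
$$

Since $\gamma+\mu^2=1$, the total is the right side of (7.1).

**Step 4: finitely many rules.** A *rule* consists of a set $F\subset\{1,\ldots,d\}$ containing $1$ and finitely many pairs $(r_l,v_l)\in\mathbb Q\times\mathbb N^d$. It stands for the equations

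$$
\sum_lr_l\,\psi(c+v_l)=0\quad\text{for all }c\in\mathbb N^d\text{ with }c_i=0\ (i\in F). \tag{7.4}
$$

Equations (E1)–(E6) form a finite list of rules. This is immediate for (E2), (E3), (E6) and the first part of (E4).

For the others, divide the configurations into classes according to their first coordinate and their set of zero counters. Each class has the form $\{c+v:c_i=0\text{ for }i\in F\}$, where $v$ records the first coordinate and has a one at each nonzero counter. The vanishing conditions in (E1) and (E4) apply to unions of such classes.

In (E5), the instructions that can lead into a configuration depend only on its class. Reversing one of them changes the state, lowers the clock and changes at most one other counter by one. A counter is lowered only if it is nonzero throughout the class. So each predecessor has the form $c+v_l$ with a fixed $v_l\in\mathbb N^d$, as required.

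**Step 5: the filter.** Let $p_1=2,p_2=3,\ldots,p_d$ be the first $d$ primes. Put

$$
L=\prod_ip_i,\qquad n(c)=\prod_ip_i^{c_i},\qquad \mathcal J=\{n(c):c_1<Q\}.
$$

The filter $E_F=\prod_{i\in F}(\mathrm{Id}-D_{p_i}D_{p_i}^*)$ retains exactly the frequencies divisible by none of the $p_i$ with $i\in F$. Number the rules $h=0,1,\ldots,h_0$, and define

$$
A=\epsilon\sum_{h=0}^{h_0}\Big(\sum_lr_{hl}D_{n(v_{hl})}\Big)E_{F_h}D_{2^h}^*.
$$

Each $E_{F_h}$ annihilates constants. So $A$ is admissible for a sufficiently small rational $\epsilon>0$, which can be computed.

Extend each system to all indices $n(c)$, $c\in\mathbb N^d$. By unique factorization, the extended systems and the constant function form an orthonormal basis of $L_2[0,1]$.

Since $1\in F_h$, the $h$th summand of $A$ annihilates $f_{n(c)}$ unless $c_1=h$ and the other coordinates in $F_h$ vanish. In that case, with $c^0=(0,c_2,\ldots,c_d)$,

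$$
Af_{n(c)}=\epsilon\sum_lr_{hl}\,f_{n(c^0+v_{hl})}.
$$

Up to the factor $\epsilon$, the nonzero images of basis vectors are thus the coefficient vectors of the equations (7.4), and every such vector occurs.

Hence $A^*\psi=0$ if and only if, in each system, the array $\langle\psi,f_{n(c)}\rangle$ satisfies (E1)–(E6). These equations involve only indices in $\mathcal J$ and do not couple different systems. This proves (a). Steps 2 and 3 give (b), because $n(0,k,0,\ldots,0)=3^k$.

For (c), Step 2 shows that the functional $u_k-\sigma\mu^ju_0$ vanishes on every solution, whether square summable or not. Its coefficient vector must then be a finite linear combination of those of the equations. Otherwise some linear functional on the finitely supported vectors, that is, some array, would annihilate all the equations but not this vector. In the cosine system with $\nu=1$, the finite combination gives the required trigonometric polynomial. ∎

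*Remark.* Let $R=\{(0,0,-1)\}$, so that $\rho(A)=0$, and suppose the one halting run takes $T$ steps. The solution of (E1)–(E5) with $u=(1,0,0,\ldots)$ has squared norm at most $\gamma^{-4}$. It violates a single equation of (E6), which is the image under $A$ of a frequency of at least $2^T$. The corresponding cosine series is therefore orthogonal to $A\phi$ for every $\phi$ of degree less than $2^T$. By the Cauchy–Schwarz inequality, $2\|s-A\phi\|^2\ge\gamma^4$ for these $\phi$. With $\mu=1/20$, every trigonometric sieve of degree below $2^T$ retains more than 99% of the information, although $\theta$ is not identifiable.
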